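# Minimax Rates for Pessimistic Off-Policy Multi-Objective Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In off-policy multi-objective optimization, $n$ logged interactions are used to choose $K$ out of $N$ policies so that their values in $m$ objectives span a large hypervolume. Alizadeh et al. (2024) showed that a pessimistic estimator loses $\tilde O(Km/\sqrt n)$ in hypervolume. We determine the optimal loss. If the importance weights of the optimal policies have $L^p$ norm at most $C$, it is of order

$$\sqrt{\frac{C\,m^{1+1/p}\,\Lambda_p\log N}{n}},\qquad \Lambda_p=\min\{p,\ 1+\log m,\ 1+\log(1+\log K)\}.$$

Our upper and lower bounds match up to universal constants for all $p\in[1,\infty]$, provided that $C\ge 8$, $N\ge\max\{m,2K^3\}$, and the rate is at most one. For bounded weights, $Km$ is replaced by at most $\sqrt{m\log\log K}$, and the iterated logarithm is necessary. One pessimistic self-normalized estimator attains the rate without knowing $p$ or $C$, while the earlier estimator can lose $\Omega(m/\sqrt n)$.

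## 1 Introduction

Decisions are often judged by several criteria at once, and no policy is best in all of them. *Multi-objective optimization (MOO)* deals with this by giving the decision maker a short list of policies with different trade-offs. The usual score of such a list is its *hypervolume*, the volume of the region that it dominates.

Alizadeh et al. (2024) studied how to learn the list from logged contextual bandit data. They maximize the hypervolume of lower confidence bounds built from inverse propensity scores (IPS). Their main theorem bounds the loss by twice the sum of $Km$ confidence widths, one for each optimal policy and objective. The resulting sample complexity grows as $K^2m^2$.

Consider a recommender system that tracks dozens of quality and safety metrics, and a team that wants twenty candidate policies to review. The above guarantee asks for four times more data whenever the list or the number of metrics doubles. We show that, with bounded importance weights, the data requirement is nearly linear in the number of metrics and nearly independent of the length of the list.

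We make four contributions. First, we prove a hypervolume perturbation bound for errors that shrink near both ends of $[0,1]$. It strengthens the main theorem of Alizadeh et al. (2024) and is not tied to one estimator (Theorem 1). Second, we give an estimator with such errors and bound its loss under all moment conditions on the importance weights at once (Theorem 2). Third, we prove a matching lower bound for all algorithms (Theorem 3). Finally, we show that no analysis of pessimistic IPS can reach this rate (Proposition 1).

## 2 Setting

We recall the problem in Section 2.1 and define our measure of coverage in Section 2.2.

### 2.1 Multi-Objective Policy Optimization

We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. Logarithms are natural unless marked, $1/\infty=0$, and $0^0=1$. Vector inequalities hold entry by entry.

The model is that of Alizadeh et al. (2024). The contexts $x_1,\dots,x_n$ are fixed and the action set $\mathcal A$ is finite. Independently in each round $t$, a known logging policy draws $A_t\sim\pi_0(\cdot\mid x_t)$, and a reward $Y_t\sim P(\cdot\mid x_t,A_t)$ in $[0,1]^m$ is recorded. The entries of $Y_t$ may be dependent.

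For a policy $\pi$, let $\mathbb E_\pi$ be the expectation over $x=x_t$ with $t$ uniform in $[n]$, $a\sim\pi(\cdot\mid x)$, and $Y\sim P(\cdot\mid x,a)$. The *value* of $\pi$ is $V(\pi)=\mathbb E_\pi[Y]$. The *hypervolume* of a set of policies $S$ is

$$\mathrm{vol}(S,V)=\Big|\bigcup_{\pi\in S}\prod_{i=1}^m[0,V_i(\pi)]\Big|,$$

where $|\cdot|$ is the Lebesgue measure.

We are given a policy class $\Pi$ with at least $K$ and at most $N$ policies. Let $S_*$ maximize $\mathrm{vol}(S,V)$ over $S\subseteq\Pi$ of size at most $K$. An algorithm outputs $\hat S\subseteq\Pi$ of size at most $K$, and its *loss* is $\mathrm{vol}(S_*,V)-\mathrm{vol}(\hat S,V)$.

### 2.2 Coverage

Let $w_\pi(x,a)=\pi(a\mid x)/\pi_0(a\mid x)\in[0,\infty]$ be the importance weight. For $p\in[1,\infty]$, define

$$C_p(\pi)=\big(\mathbb E_\pi[w_\pi^p]\big)^{1/p},\qquad C_p(S)=\max_{\pi\in S}C_p(\pi),$$

where $C_\infty(\pi)$ is the largest weight. These quantities are at least $1$ and do not depend on the rewards, so the learner can compute them.

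With each $p$ we associate

$$\gamma=\frac{1-1/p}{2}\in[0,\tfrac12],\qquad q=\frac1{1-\gamma}\in[1,2],\qquad \Lambda_p=\min\{p,\ 1+\log m,\ 1+\log(1+\log K)\}.$$

Note that $m^{1-\gamma}=\sqrt{m^{1+1/p}}$ and $\Lambda_p\ge1$.

## 3 Off-Policy Multi-Objective Estimation

Section 3.1 shows the limit of pessimistic IPS, and Section 3.2 presents our estimator.

### 3.1 Pessimistic IPS Estimator

The IPS estimate of $V_i(\pi)$ is $\frac1n\sum_t w_\pi(x_t,A_t)Y_{t,i}$. Alizadeh et al. (2024) subtract the width $c_i(\pi)=\beta\sigma M_\pi/n$ and clip the result to $[0,1]$. Here $M_\pi^2=\sum_t\max_a w_\pi(x_t,a)^2$, $\sigma$ is a noise level, and $\beta$ sets the confidence. The loss of this method can be linear in $m$.

**Proposition 1.** *For all $m$ and $n$, there is an instance with $K=1$, two policies with $C_\infty=2$ and equal $M_\pi$, and deterministic rewards, such that the following holds. For any common width $c\in[0,3/4)$, the maximizer of the pessimistic IPS hypervolume has loss at least $\frac14\min\{1,m/\sqrt n\}$ with probability at least $3/32$.*

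*Proof.* Let $\pi_0$ be uniform over two actions, and let $\pi_a$ always take action $a$. Set $\Delta=1/(2\sqrt n)$. In every objective, action 1 pays $1$ and action 2 pays $1-\Delta$.

Let $Z$ be the count of action 2 minus the count of action 1. Then $\mathbb EZ^2=n$ and $\mathbb EZ^4\le3n^2$. By symmetry and the Paley–Zygmund inequality, $Z\ge\sqrt n/2$ with probability at least $3/32$.

On this event, the IPS estimates of $\pi_1$ are at most $1-\Delta$ and those of $\pi_2$ are at least $1-\Delta^2\ge3/4$. So $\pi_2$ is chosen, and the loss is $1-(1-\Delta)^m\ge\frac12\min\{1,m\Delta\}$. ∎

The example also shows that $\sigma$ has to account for the randomness of the logged actions, because IPS fluctuates even without reward noise. In comparisons we take $\sigma=1/2$, for which the above widths are valid by Hoeffding's inequality.

### 3.2 Pessimistic Self-Normalized Estimator

The hypervolume can be very sensitive to values near $0$ and $1$, so the errors should be small there. We aim for widths of the form

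$$\psi_p(\varepsilon,v)=\varepsilon\,u(v)^\gamma+\varepsilon^q,\qquad u(v)=\min\{v,1-v\}.$$

Such a bound can be transferred between nearby points.

**Lemma 1.** *Let $v,v'\in[0,1]$ and $|v-v'|\le D\le\psi_p(\varepsilon,v)$. Then $D\le2\varepsilon u(v')^\gamma+3\varepsilon^q\le\psi_p(3\varepsilon,v')$.*

*Proof.* We have $u(v)^\gamma\le u(v')^\gamma+D^\gamma$. The weighted AM–GM inequality gives $\varepsilon D^\gamma\le\gamma D+(1-\gamma)\varepsilon^q$. Hence $(1-\gamma)D\le\varepsilon u(v')^\gamma+(2-\gamma)\varepsilon^q$. Now use $\gamma\le1/2$. ∎

Fix $\delta\in(0,1)$ and let $\lambda=\log(3mN/\delta)/n$. The function $M\mapsto\mathbb E_\pi[(1-M/w_\pi)_+]$ is the mass lost by clipping the weights at $M$. It is continuous, non-increasing, and equal to $1$ at $M=0$. So there is a unique $\tilde M_\pi>0$ such that

$$\mathbb E_\pi[(1-\tilde M_\pi/w_\pi)_+]=\lambda\tilde M_\pi. \tag{1}$$

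With $W_t=\min\{w_\pi(x_t,A_t),\tilde M_\pi\}$ and $0/0=0$, we define

$$\hat V_i(\pi)=\frac{\sum_tW_tY_{t,i}}{\sum_tW_t},\qquad c_i(\pi)=\inf_{p\in[1,\infty]}\psi_p\Big(24\sqrt{\lambda C_p(\pi)},\ \hat V_i(\pi)\Big). \tag{2}$$

Our estimator is $L_i(\pi)=(\hat V_i(\pi)-c_i(\pi))_+$.

**Lemma 2.** *With probability at least $1-\delta$, the quantities in (2) satisfy $|\hat V_i(\pi)-V_i(\pi)|\le c_i(\pi)$ for all $i\in[m]$ and $\pi\in\Pi$.*

The proof is in Appendix A.

## 4 Analysis

As in Alizadeh et al. (2024), we separate estimation from computation.

**Definition 1.** A set $\hat S\subseteq\Pi$ of size at most $K$ is *$\alpha$-approximate* for $L:\Pi\to[0,1]^m$ if $\mathrm{vol}(\hat S,L)\ge\alpha\,\mathrm{vol}(S,L)$ for all $S\subseteq\Pi$ of size at most $K$.

Section 4.1 bounds the sensitivity of the hypervolume, and Section 4.2 turns this into guarantees. Section 4.3 states the lower bound, and Section 4.4 compares the results. Omitted proofs are in Appendices A and B.

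### 4.1 Hypervolume Sensitivity

Take at most $K$ points $v_k\in[0,1]^m$ and let $\Omega=\bigcup_k\prod_i[0,v_{k,i}]$. For each objective $i$, rank the points by $v_{k,i}$, breaking ties by index. The subscript $-i$ removes coordinate $i$.

The *face area* $f_{k,i}$ is the measure of those $y_{-i}\in[0,1]^{m-1}$ for which $v_k$ is the highest-ranked point with $y_{-i}\le v_{k,-i}$. When $m=1$, it is $1$ for the highest-ranked point and $0$ for the others. For such $y_{-i}$, the section of $\Omega$ in direction $i$ is $[0,v_{k,i}]$. Therefore, for every $i$,

$$\sum_kf_{k,i}\le1,\qquad|\Omega|=\sum_kf_{k,i}v_{k,i}. \tag{3}$$

Face areas are known to be the partial derivatives of the hypervolume (Emmerich and Deutz, 2014). We use this fact in an integrated form that allows ties.

**Lemma 3.** *Let each point $v_k(t)\in[0,1]^m$ be affine in $t\in[0,1]$. Then*

$$|\Omega(1)|-|\Omega(0)|=\int_0^1\sum_{k,i}f_{k,i}(t)\,\big(v_{k,i}(1)-v_{k,i}(0)\big)\,dt.$$

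So we need to bound sums of the form $I[g]=\sum_{k,i}f_{k,i}\,g(v_{k,i})$. This functional is linear and monotone in $g$. The next lemma gives continuous counterparts of classic bounds on the total influence of Boolean functions (Section 6).

**Lemma 4.** *For any set of at most $K$ points:*

*(a) $I[1]\le m$.*

*(b) $I[g]\le\frac12\sqrt m\,\|g'\|_{L^2[0,1]}$ for every Lipschitz $g$ with $g(0)=g(1)=0$.*

*(c) $I[u]\le2(1+\log K)$.*

*Proof.* Claim (a) follows from (3).

For (b), let $y$ be uniform on $[0,1]^m$. Integrating $g'$ along sections gives $\sum_kf_{k,i}g(v_{k,i})=\mathbb E[\mathbf 1_\Omega(y)g'(y_i)]$. The variables $g'(y_i)$ are independent and have mean zero. By the Cauchy–Schwarz inequality,

$$I[g]=\mathbb E\Big[\big(\mathbf 1_\Omega(y)-\tfrac12\big)\sum_ig'(y_i)\Big]\le\tfrac12\sqrt m\,\|g'\|_{L^2}.$$

For (c), let $H_i(y)$ be the length of the section of $\Omega$ through $y$ in direction $i$. Since $u(v)\le2v(1-v)\le2v\log(1/v)$,

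$$I[u]\le2\int_\Omega\sum_i\log\frac1{H_i(y)}\,dy.$$

Partition $\Omega$ into sets $E_k$, with $E_k$ inside the box of $v_k$. On $E_k$ we have $\prod_iH_i(y)\ge\prod_iv_{k,i}\ge|E_k|$. So the integral is at most $\sum_k|E_k|\log(1/|E_k|)$. This is at most the entropy of a partition of the cube into $K+1$ parts, which is at most $\log(K+1)\le1+\log K$. ∎

Each bound is useful in a different range of $u$. Their combination is our main geometric inequality.

**Lemma 5.** *For any set of at most $K$ points and any $p\in[1,\infty]$,*

$$I[u^\gamma]\le m^{1-\gamma}\big(3+\tfrac12\sqrt{\Lambda_p}\big).$$

*Proof.* For $p=1$, use Lemma 4(a). Otherwise, let $\ell=1+\log K$, $u_0=1/m$, $u_1=\ell^2/m$, and

$$g(v)=\min\{\max\{u(v),u_0\},u_1\}^\gamma-u_0^\gamma.$$

Then $g\ge0$ is Lipschitz and vanishes at $0$ and $1$. Considering $u\le u_1$ and $u>u_1$ separately gives

$$u^\gamma\le u_0^\gamma+g+u_1^{\gamma-1}u.$$

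By Lemma 4(a), the first term contributes at most $m^{1-\gamma}$ to $I$. By Lemma 4(c), the third contributes at most $2m^{1-\gamma}\ell^{2\gamma-1}\le2m^{1-\gamma}$. For the second,

$$\|g'\|_{L^2}^2\le2\gamma^2\int_{u_0}^{\min\{u_1,1\}}x^{-1-1/p}\,dx\le\tfrac12m^{1/p}\min\{p,\ \log m,\ 2\log\ell\}\le m^{1/p}\Lambda_p,$$

and Lemma 4(b) completes the proof. ∎

The proof explains the iterated logarithm. The values that matter lie at distance between $1/m$ and $(1+\log K)^2/m$ from an endpoint, and this range has $O(\log\log K)$ dyadic scales.

### 4.2 Hypervolume Maximization

Our first theorem is deterministic, so it applies on any event where the confidence intervals hold. It allows any estimator and does not need $\Pi$ to be finite.

**Theorem 1.** *Let $\hat V_i(\pi)\in[0,1]$ and $|\hat V_i(\pi)-V_i(\pi)|\le c_i(\pi)$ for all $i\in[m]$ and $\pi\in\Pi$. Let $L_i=(\hat V_i-c_i)_+$, and let $\hat S$ be $\alpha$-approximate for $L$. Take any $S\subseteq\Pi$ of size at most $K$.*

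*(i) We have*

$$\mathrm{vol}(\hat S,V)\ge\alpha\Big(\mathrm{vol}(S,V)-2\sum_{i=1}^m\max_{\pi\in S}c_i(\pi)\Big).$$

*(ii) If $c_i(\pi)\le\psi_p(\varepsilon,\hat V_i(\pi))$ for all $i\in[m]$ and $\pi\in S$, then*

$$\mathrm{vol}(\hat S,V)\ge\alpha\Big(\mathrm{vol}(S,V)-20\,\varepsilon\sqrt{m^{1+1/p}\Lambda_p}\Big).$$

*Proof.* Since $L\le V$, we have $\mathrm{vol}(\hat S,V)\ge\mathrm{vol}(\hat S,L)\ge\alpha\,\mathrm{vol}(S,L)$. It remains to bound $\Gamma=\mathrm{vol}(S,V)-\mathrm{vol}(S,L)$.

Write $S=\{\pi_k\}$ and $v_k(t)=(1-t)L(\pi_k)+tV(\pi_k)$. By Lemma 3 and $V_i-L_i\le2c_i$,

$$\Gamma\le2\int_0^1\sum_{k,i}f_{k,i}(t)\,c_i(\pi_k)\,dt.$$

Claim (i) now follows from (3).

For (ii), note that $|v_{k,i}(t)-\hat V_i(\pi_k)|\le c_i(\pi_k)$ for all $t$. So Lemma 1 gives $c_i(\pi_k)\le2\varepsilon u(v_{k,i}(t))^\gamma+3\varepsilon^q$. Let $r=\varepsilon m^{1-\gamma}$, so that $m\varepsilon^q=r^q$. By Lemmas 4(a) and 5,

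$$\Gamma\le4r\big(3+\tfrac12\sqrt{\Lambda_p}\big)+6r^q.$$

If $r\le1$, this is at most $20r\sqrt{\Lambda_p}$. If $r>1$, the same bound holds because $\Gamma\le1$. ∎

Applying Theorem 1 to our estimator gives the main upper bound.

**Theorem 2.** *Let $\hat S$ be $\alpha$-approximate for the estimator $L$ in Section 3.2. With probability at least $1-\delta$, simultaneously for all $p\in[1,\infty]$ and all $S\subseteq\Pi$ of size at most $K$,*

$$\mathrm{vol}(\hat S,V)\ge\alpha\left(\mathrm{vol}(S,V)-480\sqrt{\frac{C_p(S)\,m^{1+1/p}\,\Lambda_p\log(3mN/\delta)}{n}}\right).$$

*Proof.* On the event in Lemma 2, apply Theorem 1(ii) with $\varepsilon=24\sqrt{\lambda C_p(S)}$. ∎

Only the comparator $S$ has to be covered. The other policies may have infinite weights.

### 4.3 Lower Bound

No algorithm improves on this rate, even when every policy is covered.

**Theorem 3.** *Let $m,K\ge1$, $p\in[1,\infty]$, $C\ge8$, and $N\ge2K^3$. Suppose that*

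$$\rho:=\sqrt{\frac{C\,m^{1+1/p}\,\Lambda_p\log N}{n}}\le1.$$

*Then there are contexts, a logging policy over three actions, and a class $\Pi$ of between $K$ and $N$ policies with $C_p(\Pi)\le C$, such that the following holds. For every algorithm, possibly randomized, there is a reward distribution under which its loss is at least $10^{-9}\rho$ with probability at least $1/50$.*

The proof is in Appendix B. It builds a random union of boxes whose faces are spread over about $\Lambda_p$ scales. Each face can be pushed outward by solving a policy learning problem, and different faces gain disjoint regions. The losses in these problems therefore add up.

**Corollary 1.** *Let $C\ge8$, $N\ge\max\{m,2K^3\}$, and $\rho\le1$. The smallest loss that can be guaranteed with probability $0.99$ on all instances with $C_p(S_*)\le C$ is $\Theta(\rho)$, with universal constants.*

*Proof.* Combine Theorem 3 with Theorem 2 for $\alpha=1$ and $\delta=0.01$. Here $\log(300mN)\le11\log N$. ∎

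### 4.4 Discussion

Theorem 2 of Alizadeh et al. (2024) has the error term $2\sum_{\pi\in S_*}\sum_ic_i(\pi)$. Theorem 1(i) replaces the sum over policies by a maximum, so it is never weaker and removes the factor $K$. That step is elementary. The main gain comes from Theorem 1(ii), which breaks the linear dependence on $m$.

To compare rates, let $D_\pi=M_\pi/\sqrt n$ and $\beta=\sqrt{2\log(2mN/\delta)}$. Note that $1\le C_2(\pi)\le D_\pi$. The table lists the error terms in units of $\sqrt{\log(3mN/\delta)/n}$, without universal constants.

| Result | Error term |
|---|---|
| Alizadeh et al. (2024) | $m\sum_{\pi\in S_*}D_\pi$ |
| Theorem 2, $p=1$ | $m\sqrt{C_1(S_*)}$ |
| Theorem 2, $p=2$ | $m^{3/4}\sqrt{C_2(S_*)}\le m^{3/4}\max_{\pi\in S_*}\sqrt{D_\pi}$ |
| Theorem 2, $p=\infty$ | $\sqrt{m\,\Lambda_\infty\,C_\infty(S_*)}$ |

The case $p=2$ needs no coverage beyond that in the earlier bound, and it improves the dependence on $K$, $m$, and coverage together. With weights bounded by $C$, the sample complexity falls from order $C^2K^2m^2$ to order $Cm\Lambda_\infty$. By Proposition 1, this is not possible with pessimistic IPS.

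Theorem 3 shows that the remaining dependencies are real. Heavier-tailed weights raise the exponent of $m$ from $1/2$ to $1$. For a fixed finite $p$, the list length affects the rate by at most a constant. For bounded weights, it costs a factor of order $\sqrt{\log\log K}$, which stops growing at $\sqrt{\log m}$. We have not optimized the constants.

## 5 Hypervolume Optimization

Our estimator assigns one vector $L(\pi)$ to each policy, so existing hypervolume optimizers apply unchanged. The set function $\mathrm{vol}(\cdot,L)$ is monotone and submodular. Greedy selection thus gives $\alpha=1-1/e$ with $O(KN)$ hypervolume evaluations (Nemhauser et al., 1978).

Equation (1) is piecewise linear in the clipping level and can be solved by sorting the weights. The infimum in (2) may be restricted to a finite set, such as $\{1,2,\infty\}$. Theorem 2 then holds for all $p$ in that set, with the same proof.

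## 6 Related Work

The closest work is Alizadeh et al. (2024). The problem, the approximate oracle, and the idea of maximizing the hypervolume of lower confidence bounds are theirs. Recent analyses in online settings show the same product of the list length and the number of objectives. Wang et al. (2026) use a hypervolume Lipschitz constant that equals $Km$ on the unit cube. The bound of Shi (2026) is proportional to $m$ times the size of the Pareto front. Gutowski et al. (2026) study optimistic online selection of $K$ arms under hypervolume regret. We know of no earlier off-policy hypervolume bound that is sublinear in $m$, and of no matching lower bound.

For one objective, guarantees that depend only on the coverage of the comparator are well developed (Jin et al., 2022; Gabbianelli et al., 2024; Sakhi et al., 2024; Ryu et al., 2025). Inserting them into a Lipschitz bound for the hypervolume gives a loss linear in $m$. Our estimator combines known tools: clipping (Ionides, 2008), accounting for the clipped mass (Bottou et al., 2013), and self-normalization (Swaminathan and Joachims, 2015; Kuzborskij et al., 2021). Its role here is to provide the width profile that Theorem 1(ii) needs.

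Our geometric arguments adapt ideas from the analysis of Boolean functions. The functional $I[g]$ is essentially a total $h$-influence, and Theorem 1(i) reflects the known relation between influences and uniform enlargements of monotone sets (Keller et al., 2012). Lemma 4(b) adapts the $\sqrt m$ bound on the total influence of monotone functions (O'Donnell, 2014). Lemma 4(c) adapts the logarithmic bound for DNF formulas (Boppana, 1997), for which Rossman (2017) gave an entropy proof. The random boxes in our lower bound are a multi-scale version of the random monotone DNF of Talagrand (1996).

## 7 Conclusions

We identify the minimax loss of off-policy hypervolume maximization jointly in the sample size, coverage, class size, number of objectives, and list length. Pessimism applied to each objective separately attains it, as long as the confidence widths shrink near both ends of the reward range.

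Our bounds match at a constant confidence level and for $N\ge\max\{m,2K^3\}$. We do not settle smaller classes or the exact dependence on $\delta$. The lower bound concerns algorithms that choose from $\Pi$, as the problem requires. Theorem 1 covers infinite classes, but using it there needs uniform confidence intervals in place of Lemma 2. This work is theoretical and includes no experiments.

## A Proofs for the Upper Bound

### A.1 Proof of Lemma 2

We use two standard inequalities for independent $X_1,\dots,X_n$ with average $\bar X$ (Boucheron et al., 2013). Let $\nu\ge\frac1n\sum_t\mathbb EX_t^2$.

- If $|X_t-\mathbb EX_t|\le M$, then $|\bar X-\mathbb E\bar X|\le\sqrt{2\lambda\nu}+\lambda M$ with probability at least $1-2e^{-n\lambda}$.
- If $X_t\ge0$, then $\bar X\ge\mathbb E\bar X-\sqrt{2\lambda\nu}$ with probability at least $1-e^{-n\lambda}$.

Fix $\pi$ and drop it from the notation. Let $M=\tilde M_\pi$, $\kappa=\lambda M$, and $\varepsilon_p=\sqrt{\lambda C_p}$. It suffices to consider $p$ with $C_p<\infty$.

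**Clipped mass.** For finite $p$, equation (1) and Markov's inequality give

$$\kappa\le\mathbb P_\pi(w>M)\le(C_p/M)^p=(\lambda C_p/\kappa)^p.$$

Hence $\kappa\le\varepsilon_p^q$. For $p=\infty$, the fact that $\kappa>0$ forces $M<C_\infty$, so the same bound holds.

**Numerator.** For any bounded function $g$ of the context, action, and reward,

$$\frac1n\sum_t\mathbb E[W_t\,g(x_t,A_t,Y_t)]=\mathbb E_\pi[\min\{1,M/w\}\,g]. \tag{4}$$

Let $Z_i=\frac1n\sum_tW_t(Y_{t,i}-V_i)$. Since $\mathbb E_\pi[Y_i-V_i]=0$, equations (1) and (4) give $|\mathbb EZ_i|\le\kappa$. Each summand lies in an interval of length $M$. By (4), the average second moment of the summands is at most $\nu_i=\mathbb E_\pi[\min\{w,M\}(Y_i-V_i)^2]$.

Hölder's inequality, $|Y_i-V_i|\le1$, and $\mathbb E_\pi[(Y_i-V_i)^2]\le V_i(1-V_i)\le u(V_i)$ yield

$$\nu_i\le C_p\big(\mathbb E_\pi[(Y_i-V_i)^2]\big)^{1-1/p}\le C_p\,u(V_i)^{2\gamma}.$$

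The quantity $\nu_i$ does not depend on $p$. So with probability at least $1-2e^{-n\lambda}$, for all $p$ at once,

$$|Z_i|\le\sqrt2\,\varepsilon_pu(V_i)^\gamma+2\kappa. \tag{5}$$

**Denominator.** By (4), $\bar W=\frac1n\sum_tW_t$ has mean $1-\kappa$, and $\frac1n\sum_t\mathbb EW_t^2\le M$. So with probability at least $1-e^{-n\lambda}$,

$$1-\bar W\le\kappa+\sqrt{2\kappa}. \tag{6}$$

**Combining the bounds.** Inequalities (5) and (6) hold for all objectives and policies, except with probability $(2m+1)Ne^{-n\lambda}\le\delta$. Let $D=|\hat V_i-V_i|\le1$. Then $\bar WD=|Z_i|$, also when $\bar W=0$. Since $\sqrt{2\kappa}\,D\le\kappa+D/2$,

$$D=|Z_i|+(1-\bar W)D\le|Z_i|+2\kappa+D/2.$$

Thus $D\le2\sqrt2\,\varepsilon_pu(V_i)^\gamma+8\varepsilon_p^q\le\psi_p(8\varepsilon_p,V_i)$. Lemma 1 gives $D\le\psi_p(24\varepsilon_p,\hat V_i)$ for every $p$. ∎

### A.2 Proof of Lemma 3

Fix one ranking of the points for each objective. The configurations that are weakly ordered according to these rankings form a convex set with non-empty interior. On this set, $|\Omega|$ is a polynomial in the coordinates, by inclusion–exclusion.

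Define $f_{k,i}$ with the fixed rankings. It is a difference of two $(m-1)$-dimensional hypervolumes, and hence a polynomial that involves no $i$-th coordinate. The identity $|\Omega|=\sum_kf_{k,i}v_{k,i}$ holds on the whole set, so it is an identity of polynomials. Therefore, $\partial|\Omega|/\partial v_{k,i}=f_{k,i}$.

Along an affine path, the rankings are constant on finitely many open intervals that cover $[0,1]$ up to finitely many points. We apply the chain rule on each interval and use the continuity of $|\Omega(t)|$. ∎

## B Proof of Theorem 3

Let $\Lambda=\Lambda_p$ and $\eta=\rho/64$. We construct the boxes in Appendix B.1, realize them by policies in Appendix B.2, and bound the loss in Appendices B.3 and B.4.

### B.1 Random Boxes

Given positive integers $B$ and $J$, set $z_0=\Delta_0=0$ and

$$z_j=4^{-j-1},\qquad\Delta_j=\eta\sqrt{z_j/(BJ)},\qquad j\in[J].$$

A *template* is a map $\tau:[B]\to\{0,\dots,J\}$. For templates $\tau_1,\dots,\tau_G$, let $R_{k,b}$ be the set of $U\in[0,1]^B$ such that:

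- (R1) $z_j\le U_b<z_j+\Delta_j/50$, where $j=\tau_k(b)$.
- (R2) $U_{b'}\ge z_{\tau_k(b')}+\Delta_{\tau_k(b')}$ for all $b'\ne b$.
- (R3) For every $k'\ne k$, there is $b'$ with $U_{b'}<z_{\tau_{k'}(b')}$.

The set is empty if $\tau_k(b)=0$. Sets with different $k$ are disjoint by (R3). Sets with the same $k$ and different $b$ are disjoint by (R1) and (R2).

**Lemma 6.** *There are positive integers $B,J,G$ and templates $\tau_1,\dots,\tau_G$ such that*

$$B^2\le e^{\Lambda-1},\qquad J\le\Lambda\le7J,\qquad GB\le K,\qquad\Delta_j\le z_j,\qquad\sum_{k,b}|R_{k,b}|\ge10^{-5}\eta.$$

*Proof.* If $\Lambda<4$, take $B=J=G=1$ and $\tau_1(1)=1$. Then $\Delta_1=\eta/4\le z_1$ and $|R_{1,1}|=\eta/200$.

Otherwise, let $J=\lfloor(\Lambda-1)/3\rfloor\ge1$ and $B=4^J$. Then $B^2\le e^{3J}\le e^{\Lambda-1}$, $\Lambda<3J+4\le7J$, and $\Delta_j/z_j\le2\eta\le1$.

Draw all template entries independently, each distributed as a variable $\zeta$ with

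$$\mathbb P(\zeta=j)=g_j:=\frac1{8\sqrt{BJz_j}}=\frac{2^{j-J}}{4\sqrt J},\qquad j\in[J].$$

The remaining mass, which is at least $1/2$, is placed on $0$. Note that $\sum_jg_j\Delta_j=\eta/(8B)$.

Let $F(x)=\mathbb P(z_\zeta\le x)$ and $F_+(x)=\mathbb P(z_\zeta+\Delta_\zeta\le x)$, so that $\frac12\le F_+\le F\le1$ on $[0,1]$. For $U$ uniform on $[0,1]^B$, define

$$X_b=-\log F(U_b),\qquad X_b'=\log F(U_b)-\log F_+(U_b).$$

The logarithm is 2-Lipschitz on $[\frac12,1]$. Hence $0\le X_b\le2\sum_jg_j\mathbf 1\{U_b<z_j\}$ and $0\le X'_b\le2(F-F_+)(U_b)$. It follows that

$$\mathbb EX_b\le2\sum_jg_jz_j\le\frac1{8\sqrt B},\qquad\mathbb EX_b'\le2\sum_jg_j\Delta_j\le\frac1{16B},$$

$$\mathbb EX_b^2\le4\sum_{j,j'}g_jg_{j'}\min\{z_j,z_{j'}\}=\frac1{16BJ}\sum_{j,j'}2^{-|j-j'|}\le\frac3{16B}.$$

Let $\mu=(B-1)\mathbb EX_1\le2^J/8$ and $G=\lceil e^{\mu-2}\rceil\le e^\mu$. Then $GB\le K$, because

$$\log(GB)\le2^J/8+J\log4\le2^J\le e^{3J}-1\le e^{\Lambda-1}-1\le\log K.$$

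Let $T_b$ be the set of $U$ such that $|\sum_{b'\ne b}X_{b'}-\mu|\le1$ and $\sum_{b'\ne b}X'_{b'}\le1$. Membership in $T_b$ does not depend on $U_b$. By Chebyshev's and Markov's inequalities, $|T_b|\ge1-\frac3{16}-\frac1{16}=\frac34$.

Now fix $U\in T_b$. Over the random templates, the three conditions are independent:

- (R1) has probability $\sum_jg_j\mathbf 1\{z_j\le U_b<z_j+\Delta_j/50\}$.
- (R2) has probability $\prod_{b'\ne b}F_+(U_{b'})\ge e^{-\mu-2}$.
- (R3) has probability $(1-\prod_{b'}F(U_{b'}))^{G-1}\ge1-(G-1)e^{1-\mu}\ge\frac12$.

We integrate over $T_b$, sum over $k$ and $b$, and get

$$\mathbb E\sum_{k,b}|R_{k,b}|\ge GB\cdot\frac{\eta}{400B}\cdot\frac34\cdot\frac{e^{-\mu-2}}2\ge\frac{3e^{-4}}{3200}\,\eta\ge10^{-5}\eta.$$

Some realization of the templates attains this bound. ∎

### B.2 Hard Instances

Fix the objects in Lemma 6. Let $s=\lfloor m/B\rfloor$. Since $m\ge e^{\Lambda-1}\ge B^2$, we have $s\ge B$ and $s\ge m/(2B)$. Form $B$ disjoint blocks of $s$ objectives. Any leftover objective always pays $1$.

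Let $\varphi(x)=1-(1-x)^s$. Then $s(1-\varphi)\le\varphi'\le s$ on $[0,1]$. Since $z_j+\Delta_j\le1/8$, the number $\ell_j=\varphi^{-1}(z_j)$ lies in $[z_j/s,2z_j/s]$, and

$$z_j+x\Delta_j/2\ \le\ \varphi(\ell_j+x\Delta_j/s)\ \le\ z_j+x\Delta_j\qquad\text{for all }x\in[0,1]. \tag{7}$$

Let $d=\lfloor\log_2(N/K)\rfloor\ge1$. From $N\ge2K^3$ we get $2^d\ge N/(2K)\ge K^2$ and $2d\ge\log_2(N/K)\ge\frac23\log_2N$. Thus

$$K\le2^{d/2},\qquad\tfrac13\log_2N\le d\le\log_2N. \tag{8}$$

**Contexts.** Each triple $(b,j,h)\in[B]\times[J]\times[d]$ is a context that occurs $n_j=\lceil6nz_j/(sd)\rceil$ times. We have $\sum_jz_j\le1/12$, and $\rho\le1$ implies $n\ge8mJ\log N$. So these contexts fill a fraction of the rounds that is at most

$$\frac B{2s}+\frac{BJd}n\le\frac B{2s}+\frac B{2m}\le\frac Bs\le1.$$

The other rounds have a dummy context, where all policies, including $\pi_0$, take action $0$.

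**Rewards.** The actions are $0$, $+1$, and $-1$. The unknown parameter $\theta$ consists of vectors $\theta_{b,j}\in\{\pm1\}^d$. In context $(b,j,h)$, action $a\in\{\pm1\}$ *fails* with probability

$$\frac n{dn_j}\Big(\ell_j+\frac{\Delta_j}s\mathbf 1\{a\ne\theta_{b,j,h}\}\Big)\le\frac12. \tag{9}$$

A failure pays $0$ in all objectives of block $b$ and $1$ in the others. In every other case, all objectives pay $1$.

**Policies.** The class $\Pi$ has a policy $\pi_{k,b,\xi}$ for each $(k,b)$ with $\tau_k(b)\ne0$ and each $\xi\in\{\pm1\}^d$. This policy acts as follows:

- In context $(b,\tau_k(b),h)$, it takes action $\xi_h$.
- In context $(b',\tau_k(b'),h)$ with $b'\ne b$, it takes a uniformly random action in $\{\pm1\}$.
- In all other contexts, it takes action $0$.

The class has at least $2^d\ge K$ and at most $GB2^d\le N$ policies. If a policy has several labels $(k,b,\xi)$, we fix one of them when reading the output of an algorithm.

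**Logging policy.** Let $\bar w=\frac C2(s/B)^{1/p}\ge4$. In each context $(b,j,h)$, the policy $\pi_0$ takes $+1$ and $-1$ with probability $1/\bar w$ each, and $0$ otherwise. All importance weights are at most $\bar w$ in these contexts, and equal $1$ in the dummy context. Therefore,

$$C_p(\Pi)\le1+\bar w(B/s)^{1/p}\le C.$$

Since $s/B\ge m/(2B^2)$ and $B^{2/p}\le e$, we also have

$$\bar w\ge Cm^{1/p}/(4e). \tag{10}$$

### B.3 Reduction to Estimation

For $y$ uniform on $[0,1]^m$, let $U_b=1-(\max_iy_i)^s$, where $i$ ranges over block $b$. Then $U$ is uniform on $[0,1]^B$. A policy with value $1-e_b$ in each block $b$ dominates $y$ exactly when $U_b\ge\varphi(e_b)$ for all $b$. We call $\varphi(e_b)$ its *threshold* in block $b$, and compute hypervolumes in terms of $U$.

Consider $\pi_{k,b,\xi}$ and a block $b'$, and let $j=\tau_k(b')$. If $j=0$, the threshold is $0$. Otherwise, by (9), it is $\varphi(\ell_j+x\Delta_j/s)$, where

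$$x=\begin{cases}1/2,&b'\ne b,\\ \mathrm{dist}(\xi,\theta_{b,j})/d,&b'=b,\end{cases}$$

and $\mathrm{dist}$ is the Hamming distance.

Let $S_\theta$ consist of the policies $\pi_{k,b,\xi}$ with $\xi=\theta_{b,\tau_k(b)}$. It has at most $GB\le K$ members, and each policy in $\Pi$ is dominated by one of them. By (7), (R1), and (R2), it covers every $R_{k,b}$.

We call $(b,j)$ *solved* if some policy in $\hat S$ has a label with $\mathrm{dist}(\xi,\theta_{b,j})\le d/25$. Suppose that $j=\tau_k(b)\ne0$ and $(b,j)$ is not solved. Then no policy $\pi_{k',b',\xi}\in\hat S$ covers any point of $R_{k,b}$:

- If $k'\ne k$, its threshold in each block $b''$ is at least $z_{\tau_{k'}(b'')}$, and (R3) applies.
- If $k'=k$, its threshold in block $b$ has $x>1/25$. By (7), it exceeds $z_j+\Delta_j/50$, and (R1) applies.

Let $\Phi\in[0,1]$ be the share of $\sum_{k,b}|R_{k,b}|$ that comes from pairs for which $(b,\tau_k(b))$ is solved. The region covered by $\hat S$ is contained in that of $S_\theta$, and the sets $R_{k,b}$ are disjoint. So Lemma 6 gives

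$$\mathrm{vol}(S_*,V)-\mathrm{vol}(\hat S,V)\ge10^{-5}\eta\,(1-\Phi). \tag{11}$$

### B.4 Information Bound

Draw $\theta$ uniformly. Let $\mathbb P$ be the joint law of $\theta$, the data, and the randomness of the algorithm. Fix $(b,j)$. Let $\mathbb Q$ be the same law, except that the indicator in (9) is replaced by $1/2$ in the contexts $(b,j,\cdot)$.

Under $\mathbb Q$, the vector $\theta_{b,j}$ is independent of $\hat S$. A Hamming ball of radius $d/25$ has at most $2^{d/4}$ points, because the binary entropy of $1/25$ is below $1/4$ bits. By (8),

$$\mathbb Q\big((b,j)\text{ is solved}\big)\le K2^{-3d/4}\le2^{-d/4}.$$

Given $\theta$, the two laws differ in $dn_j$ independent rounds. In each of them, an action in $\{\pm1\}$ is logged with probability $2/\bar w$. Its failure probability under $\mathbb Q$ lies in $[nz_j/(sdn_j),\,1/2]$, and differs from that under $\mathbb P$ by $n\Delta_j/(2sdn_j)$. So the $\chi^2$ divergence of $\mathbb P$ from $\mathbb Q$ in one round is at most $n\Delta_j^2/(\bar wsz_jdn_j)$. Since $1+\chi^2$ is multiplicative over independent rounds,

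$$\log\mathbb E_{\mathbb Q}\Big[\Big(\frac{d\mathbb P}{d\mathbb Q}\Big)^2\Big]\le\frac{n\Delta_j^2}{\bar wsz_j}=\frac{n\eta^2}{\bar wsBJ}\le\frac{56e\,n\eta^2}{Cm^{1+1/p}\Lambda}=\frac{56e}{4096}\log N\le\frac{\log N}{24}\le\frac d8\log2.$$

The second inequality uses (10), $sB\ge m/2$, and $J\ge\Lambda/7$. The last one uses (8).

By the Cauchy–Schwarz inequality,

$$\mathbb P\big((b,j)\text{ is solved}\big)\le\sqrt{2^{-d/4}\,2^{d/8}}\le2^{-1/16}.$$

This holds for every $(b,j)$, so $\mathbb E\Phi\le2^{-1/16}$. By Markov's inequality, $\Phi<2^{-1/32}$ with probability at least $1-2^{-1/32}>1/50$. On this event $1-\Phi>1/50$, and by (11) the loss is at least

$$\frac{10^{-5}\rho}{50\cdot64}\ge10^{-9}\rho.$$

The probability is an average over $\theta$, so the claim holds for at least one $\theta$. ∎
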